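\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Nat}{\mathsf{Nat}}
\newcommand{\Two}{\mathsf{Two}}
\newcommand{\Irr}{\mathsf{Irr}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\KC}{\mathsf{KC}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\yes}{\mathsf{tt}}
\newcommand{\no}{\mathsf{ff}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\inl}{\mathsf{inl}}
\newcommand{\inr}{\mathsf{inr}}
\newcommand{\side}{\mathsf{side}}
\newcommand{\seq}{\mathsf{seq}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\rn}{{\sim}}

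\title{The Price of Distinct Proofs: Every Non-Intuitionistic Implicational Scheme Implies Proof Irrelevance in the Calculus of Inductive Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the Calculus of Inductive Constructions, excluded middle implies that any two proofs of a proposition are equal, and weak excluded middle implies the double negation of this statement. A kernel whose own predicates are to tell derivations apart must avoid both principles. We ask how much logic beyond the intuitionistic such a kernel can afford.

For propositional schemes in which disjunction occurs only positively, the answer is none. We work in a core calculus with impredicative $\Prop$, dependent elimination, and no extensionality axioms. Such a scheme, asserted for all propositions, is consistent with the existence of distinct proofs exactly when it is intuitionistically provable. It implies proof irrelevance exactly when it lies outside the logic of weak excluded middle. In particular, every non-intuitionistic implicational scheme implies proof irrelevance. For unrestricted schemes we obtain a necessary condition: a logic consistent with distinct proofs has a consistent extension with the disjunction property. The main tool is a diagonal lemma for arbitrary functions from propositions to proofs. The implications are explicit derivations and hold in the full Calculus of Inductive Constructions. The independence statements are proved for the core calculus, assuming infinitely many inaccessible cardinals.
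\end{abstract}

\section{Introduction \& Logical Motivation}
\label{sec:intro}

A type theory with an impredicative sort $\Prop$ need not decide the principle of \emph{proof irrelevance},
\[
  \Irr \;:=\; \Pi P{:}\Prop.\ \Pi p,q{:}P.\ p=q .
\]
Set-theoretic models validate it and realizability models refute it. The choice is tied to the logic of $\Prop$. Excluded middle implies $\Irr$, by results of Coquand~\cite{coquand89} and of Barbanera and Berardi~\cite{bb}. Spiwack~\cite{spiwack} showed that weak excluded middle, $\neg p\vee\neg\neg p$, implies $\neg\neg\Irr$. These are two of the strongest principles between intuitionistic and classical logic. We show that the same phenomenon reaches all the way down to intuitionistic logic, as long as disjunction occurs only positively.

\subsection{Inconvertible Proofs vs.\ Provably Distinct Proofs}

Our starting point is Will's Eigenius kernel~\cite{will}, a type theory for scientific repositories. There, two derivations of one claim may rest on different experiments, and one may be retracted while the other stands. The kernel therefore keeps proofs distinct under conversion. It also postulates $\Irr$ as an axiom, so any predicate that provably holds of one derivation provably holds of the other. For example, the refinement $\Sigma q{:}P.\ q=p_1$ accepts every other proof $p_2$ of $P$, with the axiom as the certificate.

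To prove inside the theory that two derivations differ, one must drop the axiom and accept $\neg\Irr$. But the same kernel imports arguments from other systems, and its \emph{Adopt} policy imports their axioms too. This raises the question studied here: \emph{which logical axioms can be adopted without proof irrelevance coming back?}

\subsection{Motivating Example: The Crucial Experiment}
\label{sec:example}

For $n\ge2$, consider the principle that among $n$ pairwise incompatible hypotheses one can always be refuted:
\[
  \chi_n \;:=\; \bigwedge_{1\le i<j\le n}\neg(p_i\wedge p_j)\;\to\;\bigvee_{1\le i\le n}\neg p_i .
\]
This formula holds in every finite rooted Kripke frame with fewer than $n$ maximal points, and fails in the fork with $n$ maximal points. For $n\ge3$ it is strictly weaker than weak excluded middle.

\paragraph{Why retraction arguments do not apply directly.}
The usual proofs turn a logical axiom into a retraction of $\Prop$, or of its negated propositions, into a type of proofs, and then invoke Hurkens's paradox~\cite{hurkens,spiwack}. A proof of $\chi_n$ names one false hypothesis, and this does not determine the true one. Moreover, without propositional extensionality it may answer differently on equivalent inputs.

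\paragraph{How a diagonal sequence resolves it.}
Given any function $d$ from propositions to proofs, we construct infinitely many equivalent propositions, each of which describes the limiting behaviour of $d$ on all of them. This lets a proposition predict which side of a case split $d$ will choose. The prediction is right at least once, subject to a side condition whose double negation is provable. The side condition depends only on an element of a proposition, so the argument can be iterated. It follows that every $\chi_n$ implies $\neg\neg\Irr$.

\subsection{Contributions \& Road Map}

Write $\IPC$ for intuitionistic propositional logic and $\KC$ for its extension by weak excluded middle. Table~\ref{tab:main} summarizes the main result, Theorem~\ref{thm:master}, for the core calculus $\Core$ of \S\ref{sec:core}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lccl@{}}
\toprule
\textbf{Scheme $\varphi$} & \textbf{Implies $\neg\neg\Irr$} & \textbf{Implies $\Irr$} & \textbf{Examples}\\
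\midrule
$\varphi\in\IPC$ & no & no & \\
$\varphi\in\KC\setminus\IPC$ & yes & no & every $\chi_n$\\
$\varphi\notin\KC$ & yes & yes & every implicational $\varphi\notin\IPC$\\
\bottomrule
\end{tabular}
\caption{The trichotomy in $\Core$ for schemes in which $\vee$ occurs only positively. The negative entries are proved assuming infinitely many inaccessible cardinals.}
\label{tab:main}
\end{table}

\begin{itemize}
\item \textbf{Diagonal Sequences \& Case Splitting (\S\ref{sec:diag}).} We prove the diagonal lemma and use it to eliminate any finite number of nested case splits.
\item \textbf{Tree Codes \& Intermediate Logics (\S\ref{sec:logics}).} We reduce every scheme in the last two rows to nested case splits, which gives the positive entries. We also show that any intermediate logic consistent with $\neg\Irr$ extends to one with the disjunction property.
\item \textbf{Realizability Semantics \& Independence (\S\ref{sec:models}).} Two models give the negative entries. The first also shows that the restriction on $\vee$ cannot be dropped. The second validates weak excluded middle but not $\Irr$. Section~\ref{sec:related} discusses earlier work and the remaining open case.
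\end{itemize}
The proofs are given in full below. They have not been machine-checked.

\section{The Core Calculus \& Propositional Schemes}
\label{sec:core}

\subsection{Syntax \& Conventions}

The calculus $\Core$ has an impredicative sort $\Prop$ and predicative sorts above it, $\Prop:\mathsf{Set}:\mathsf{Type}_1:\cdots$. Its type formers are:
\begin{enumerate}
\item $\Pi$-types, which are propositions whenever the codomain is;
\item $\Sigma$-types with projections, which are propositions whenever both components are;
\item identity types $a=b:\Prop$, the propositions $\bot$ and $\top$, and $\Nat:\mathsf{Set}$, with their usual dependent eliminators;
\item disjunctions $A\vee B:\Prop$, with constructors $\inl,\inr$ and dependent elimination into $\Prop$ only.
\end{enumerate}
Conversion $\equiv$ is a typed judgment generated by the computation rules. There are no $\eta$-rules and no axioms. A model of $\Core$ is a category with families carrying this structure, with each type former annotated by its sorts. We define $\wedge$ and $\exists$ impredicatively and put $\neg A:=A\to\bot$.

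Every derivation of $\Core$ can be read in the Calculus of Inductive Constructions (CIC), and in the Eigenius kernel without its irrelevance axiom.

\paragraph{A universal pair of proofs.}
Let $\Two:=\top\vee\top$, with constructors applied to the canonical proof of $\top$ written $\yes$ (left) and $\no$ (right). Define $\side:A\vee A'\to\Two$ by $\side(\inl\,a)\equiv\yes$ and $\side(\inr\,a')\equiv\no$.

\begin{lemma}[Universality of $\Two$]\label{lem:two}
The following are provable in $\Core$.
\begin{enumerate}
\item $\Pi z{:}\Two.\ z=\yes\vee z=\no$.
\item $\Irr\leftrightarrow\yes=\no$. Hence $\neg\Irr$ holds iff some proposition has two unequal proofs.
\item Suppose $\yes=\no$ implies both $A$ and $A'$. Then for $z:A\vee A'$, the equation $\side\,z=\yes$ implies $A$, and $\side\,z=\no$ implies $A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (1) and (3) follow by dependent elimination. For (2), given $p,q:P$, define $f:\Two\to P$ by $f\,\yes\equiv p$ and $f\,\no\equiv q$. Then $\yes=\no$ gives $p=q$. The converse is an instance of $\Irr$.
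\end{proof}

\subsection{Schemes \& Kripke Frames}

Propositional formulas are built from variables with $\bot,\wedge,\vee,\to$. For a formula $\varphi(p_1,\dots,p_n)$, the corresponding \emph{scheme} is the closed proposition
\[
  \Ax(\varphi)\;:=\;\Pi p_1,\dots,p_n{:}\Prop.\ \varphi .
\]
An occurrence in a formula is \emph{positive} if it lies within the antecedents of an even number of implications, and \emph{negative} otherwise. A formula is \emph{$\vee$-positive} if all its occurrences of $\vee$ are positive. In particular, every disjunction-free formula is $\vee$-positive.

An \emph{intermediate logic} is a set of formulas that contains $\IPC$, is closed under substitution and modus ponens, and omits $\bot$. It has the \emph{disjunction property} if it contains $A$ or $B$ whenever it contains $A\vee B$. For a poset $P$, let $\Up(P)$ be the Heyting algebra of upward closed subsets, with implication $\Rightarrow$. We use two standard completeness theorems~\cite{cz,jankov}. A formula outside $\IPC$ is refuted in $\Up(P)$ for some finite rooted poset $P$. A formula outside $\KC$ is so refuted with $P$ having a greatest element. Conversely, $\KC$ is valid on all such posets.

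\section{Diagonal Sequences \& Case Splitting}
\label{sec:diag}

All reasoning in this section takes place inside $\Core$, except for the induction on $m$ in Theorem~\ref{thm:collapse}.

\subsection{The Diagonal Lemma}

Call a predicate $S:(\Nat\to B)\to\Prop$ \emph{shift-invariant} if $S\,b\leftrightarrow S\,b'$ whenever $\Pi k.\ b'\,k=b\,(k+1)$.

\begin{lemma}[Diagonal sequences]\label{lem:diag}
Let $B:\Prop$ and $d:\Prop\to B$, and let $S$ be shift-invariant. There is $b:\Nat\to B$ such that
\[
  \Pi k{:}\Nat.\ \exists x{:}\Prop.\ \ b\,k=d\,x\ \wedge\ (x\leftrightarrow S\,b).
\]
\end{lemma}

The function $d$ need not respect logical equivalence, so the sequence $b$ is not assumed to be constant.

\begin{proof}
We start from a weak initial algebra, following Coquand's presentation~\cite{coquand23} of the Reynolds--Hurkens construction. For $X:\Prop$ put
\[
  T\,X:=(X\to\Prop)\to B .
\]
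This is a proposition because $B$ is. For $h:X\to Y$, define $T\,h:T\,X\to T\,Y$ by $T\,h\,t:=\lambda\phi.\ t\,(\phi\circ h)$. Set
\begin{align*}
  W&:=\Pi X{:}\Prop.\ (T\,X\to X)\to X &&:\Prop,\\
  \tau&:=\lambda t.\,\lambda X.\,\lambda f.\ f\,(T\,(\lambda u.\ u\,X\,f)\,t) &&:T\,W\to W,\\
  \sigma&:=\lambda u.\ u\,(T\,W)\,(T\,\tau) &&:W\to T\,W,\\
  \delta&:=\tau\circ\sigma &&:W\to W.
\end{align*}
By $\beta$-reduction, $\sigma(\tau\,t)\equiv T\,\tau\,(T\,\sigma\,t)$. Therefore
\begin{equation}\label{eq:lag}
  \sigma\,(\tau\,t)\,\phi\;\equiv\;t\,(\phi\circ\delta).
\end{equation}

Write $\delta^0u:=u$ and $\delta^{k+1}u:=\delta(\delta^ku)$. Each $u:W$ determines a sequence in $B$:
\[
  \seq\,u\;:=\;\lambda k.\ \sigma\,(\delta^ku)\,(\lambda v.\ v=\delta(\delta^ku)).
\]
By induction $\delta^k(\delta u)=\delta^{k+1}u$, so $\seq\,(\delta u)\,k=\seq\,u\,(k+1)$. Shift invariance and another induction give
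\begin{equation}\label{eq:inv}
  S(\seq\,(\delta^ku))\leftrightarrow S(\seq\,u)\qquad\text{for all }k,u.
\end{equation}
Now define
\[
  t:=\lambda\phi.\ d\,\bigl(\exists u{:}W.\ \phi\,u\wedge S(\seq\,u)\bigr),\qquad w:=\tau\,t,\qquad b:=\seq\,w .
\]
We claim that for all $k$ and all $\phi:W\to\Prop$ there exists $\phi'$ with
\begin{equation}\label{eq:orbit}
  \sigma\,(\delta^kw)\,\phi=t\,\phi'
  \qquad\text{and}\qquad
  \Pi u.\ \bigl(\phi'\,u\leftrightarrow\phi\,(\delta^{k+1}u)\bigr).
\end{equation}
For $k=0$, take $\phi':=\phi\circ\delta$ and use~\eqref{eq:lag}. For the step, \eqref{eq:lag} gives $\sigma(\delta^{k+1}w)\,\phi\equiv\sigma(\delta^kw)\,(\phi\circ\delta)$, and we apply the induction hypothesis to $\phi\circ\delta$.

Fix $k$ and apply~\eqref{eq:orbit} to $\phi:=\lambda v.\ v=\delta^{k+1}w$. We obtain $b\,k=d\,x$, where $x:=\exists u.\ \phi'\,u\wedge S(\seq\,u)$ satisfies
\[
  x\;\leftrightarrow\;\exists u.\ \delta^{k+1}u=\delta^{k+1}w\ \wedge\ S(\seq\,u).
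\]
If $S\,b$ holds, then $u:=w$ proves $x$. Conversely, any witness $u$ gives $S(\seq\,w)$ by two uses of~\eqref{eq:inv}.
\end{proof}

\subsection{Guards \& Nested Case Splits}

Fix a proposition $F$ together with a proof of $\yes=\no\to F$. We treat $F$ as falsity and write $\rn A:=A\to F$. The two instances we need are $F:=(\yes=\no)$, and $F:=\bot$ under the hypothesis $\neg\Irr$.

\begin{definition}[Guards]
A \emph{guard} $G$ consists of $C:\Prop$, $D:C\to\Prop$, and a proof of $\Pi c{:}C.\ \rn\rn D\,c$. For $\psi:\Prop$ put
\[
  \Diamond_G\,\psi\;:=\;\Sigma c{:}C.\ (D\,c\to\psi).
\]
\end{definition}

Thus $\Diamond_G\psi$ proves $\psi$ under a side condition $D\,c$. The parameter $c$ is itself a proof, so it can be part of the output of the function $d$ in Lemma~\ref{lem:diag}.

\begin{lemma}[Eliminating one case split]\label{lem:split}
For every guard $G$ there is a guard $G'$ such that, for all $\psi:\Prop$ with $F\to\psi$,
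\[
  \Bigl(\Pi x{:}\Prop.\ \Diamond_G\bigl((x\to\psi)\vee(\rn x\to\psi)\bigr)\Bigr)\;\to\;\Diamond_{G'}\,\psi .
\]
\end{lemma}
\begin{proof}
Let $G=(C,D)$. Put $B:=\Sigma c{:}C.\ (D\,c\to\Two)$, which is a proposition. For $\beta:B$ define
\[
  L\,\beta:=\exists e{:}D(\fst\,\beta).\ \snd\,\beta\,e=\yes,
  \qquad
  R\,\beta:=\exists e{:}D(\fst\,\beta).\ \snd\,\beta\,e=\no .
\]
By Lemma~\ref{lem:two}(1), $D(\fst\,\beta)$ implies $L\,\beta\vee R\,\beta$. Hence
\begin{equation}\label{eq:dense}
  \rn\rn(L\,\beta\vee R\,\beta)\qquad\text{for all }\beta .
\end{equation}

\emph{The new guard.} Let $C':=\Nat\to B$, again a proposition. For $b:C'$ put
\begin{align*}
  E\,b&:=\exists n.\ \Pi k.\ \rn L(b\,(n+k)),\\
  D'\,b&:=\bigl(E\,b\wedge\exists k.\ R(b\,k)\bigr)\ \vee\ \bigl(\rn E\,b\wedge\exists k.\ L(b\,k)\bigr).
\end{align*}
To see that $G':=(C',D')$ is a guard, assume $\rn D'\,b$. If $E\,b$ holds with witness $n$, then $\rn L(b\,n)$, and the assumption gives $\rn R(b\,n)$. So $F$ follows by~\eqref{eq:dense}. This proves $\rn E\,b$. The assumption now gives $\rn L(b\,k)$ for every $k$. Hence $E\,b$ holds with witness $0$, and $F$ follows. Note that $G'$ does not depend on $\psi$.

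\emph{The implication.} Let $h$ prove the premise, and define $d:\Prop\to B$ by
\[
  d\,x:=\bigl\langle\fst(h\,x),\ \lambda e.\ \side(\snd(h\,x)\,e)\bigr\rangle .
\]
Since $\yes=\no$ implies $F$ and hence $\psi$, Lemma~\ref{lem:two}(3) gives
\begin{equation}\label{eq:sound}
  L(d\,x)\to(x\to\psi),\qquad R(d\,x)\to(\rn x\to\psi).
\end{equation}
The predicate $S\,b:=\rn E\,b$ is shift-invariant. Take $b$ from Lemma~\ref{lem:diag}, so that each $b\,k$ equals $d\,x$ for some $x$ equivalent to $\rn E\,b$. It suffices to prove $D'\,b\to\psi$.

Suppose $E\,b$ and $R(b\,k)$. The corresponding $x$ satisfies $\rn x$, and the second half of~\eqref{eq:sound} gives $\psi$. Suppose instead $\rn E\,b$ and $L(b\,k)$. The corresponding $x$ holds, and the first half of~\eqref{eq:sound} gives $\psi$.
\end{proof}

Define the \emph{nested case splits} by
\[
  \Theta^F_0:=F,\qquad
  \Theta^F_{m+1}(x,\vec y):=\bigl(x\to\Theta^F_m(\vec y)\bigr)\vee\bigl(\rn x\to\Theta^F_m(\vec y)\bigr).
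\]
By induction, $F\to\Theta^F_m$. The formula $\Theta^\bot_1$ is weak excluded middle.

\begin{theorem}[Collapse of nested case splits]\label{thm:collapse}
For each $m$, the calculus $\Core$ proves: if $\yes=\no\to F$ and $\Pi x_1,\dots,x_m{:}\Prop.\ \Theta^F_m(\vec x)$, then $F$.
\end{theorem}
\begin{proof}
We show by induction on $m$ that, for every guard $G$, the statement $\Pi\vec x.\ \Diamond_G\Theta^F_m(\vec x)$ implies $F$. For $m=0$, a proof of $\Diamond_GF$ supplies $c$ with $\rn D\,c$, and the guard condition gives $F$. For $m+1$, apply Lemma~\ref{lem:split} with $\psi:=\Theta^F_m(\vec y)$. As $G'$ is independent of $\vec y$, this yields $\Pi\vec y.\ \Diamond_{G'}\Theta^F_m(\vec y)$, and the induction hypothesis applies. The theorem follows with the guard $C:=\top$, $D\,c:=\top$.
\end{proof}

\section{Tree Codes \& Intermediate Logics}
\label{sec:logics}

\subsection{From Countermodels to Case Splits}

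We now turn a finite countermodel of $\varphi$ into a substitution instance of $\varphi$ that implies some $\Theta^F_m$. The next lemma is purely propositional, with $F$ read as a variable.

\begin{lemma}[Tree coding]\label{lem:tree}
Let $P$ be a finite rooted poset. There are $m$ and formulas $\widehat U$ in the variables $F,x_1,\dots,x_m$, one for each $U\in\Up(P)$, such that $\IPC$ proves:
\begin{enumerate}
\item $\widehat P$ and $\widehat\emptyset\leftrightarrow F$;
\item $\widehat{U\cap V}\leftrightarrow\widehat U\wedge\widehat V$ and $\widehat{U\Rightarrow V}\leftrightarrow(\widehat U\to\widehat V)$;
\item $\widehat U\to\Theta^F_m(\vec x)$ whenever $U\ne P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unravel $P$ into the tree of paths from its root, taking two copies of each covering edge. Inverse image along the endpoint map embeds $\Up(P)$ as a Heyting algebra into the upsets of this tree. So we may assume that $P$ is a tree in which every inner node has at least two children.

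Name the nodes by binary words. The root is the empty word $\varepsilon$. If $\nu$ has $k$ children, they are $\nu0,\ \nu10,\ \dots,\ \nu1^{k-2}0,\ \nu1^{k-1}$. The order of $P$ is then the prefix order. Let $m$ be the greatest length of a name.

For a word $\nu$ of length $\ell\le m$, let $[\nu]$ be the conjunction over $i\le\ell$ of $x_i$ if $\nu_i=0$ and of $\rn x_i$ if $\nu_i=1$. Put
\[
  \eta_\nu:=[\nu]\to\Theta^F_{m-\ell}(x_{\ell+1},\dots,x_m).
\]
For a node $\nu$, let $\theta_\nu:=\rn[\nu]$ if $\nu$ is a leaf and $\theta_\nu:=\eta_\nu$ otherwise. For nodes $\mu,\nu$ we have three facts.
\begin{itemize}
\item[(a)] $F\to\theta_\nu$, and $([\nu]\to\theta_\nu)\to\theta_\nu$. Both are immediate.
\item[(b)] $\theta_\nu\to\Theta^F_m$, and $\theta_\nu\to\theta_\mu$ if $\mu\le\nu$. Indeed $\theta_\nu\to\eta_\nu$. For any word $\pi$ of length less than $m$, each of $\eta_{\pi0}$ and $\eta_{\pi1}$ implies $\eta_\pi$ by $\vee$-introduction. Finally, a node $\mu<\nu$ is not a leaf.
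\item[(c)] $[\mu]\to\theta_\nu$ if $\mu\not\le\nu$. If the two words are incomparable, then $[\mu]\wedge[\nu]\to F$, and (a) applies. Otherwise $\nu$ is an inner node of some length $\ell$, and $\mu$ properly extends it. Then $[\mu]$ contains one of $x_{\ell+1}$ and $\rn x_{\ell+1}$. Under $[\mu]$ the other one implies $F$, which proves one disjunct of $\Theta^F_{m-\ell}$.
\end{itemize}

Define $\widehat U:=\bigwedge_{\nu\in P\setminus U}\theta_\nu$. The claims about $\widehat P$ and about intersections are clear, and (3) follows from (b).

By (a), $F\to\widehat\emptyset$. Conversely, $\widehat\emptyset$ gives $\rn[\nu]$ for every leaf $\nu$. The leaves form a complete prefix code, and $\rn[\pi0]\wedge\rn[\pi1]\to\rn[\pi]$. So we obtain $\rn[\varepsilon]$, which is equivalent to $F$.

It remains to treat implication. The nodes outside $U\Rightarrow V$ are those lying below or at some node of $U\setminus V$. By (b),
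\[
  \widehat{U\Rightarrow V}\;\leftrightarrow\;\bigwedge_{\mu\in U\setminus V}\theta_\mu .
\]
On the other hand, $\widehat U\to\widehat V$ is equivalent to $\bigwedge_{\mu\notin V}(\widehat U\to\theta_\mu)$. The conjuncts with $\mu\notin U$ are provable. If $\mu\in U\setminus V$, then no node outside $U$ extends $\mu$, so $[\mu]\to\widehat U$ by (c). By (a), the conjunct $\widehat U\to\theta_\mu$ is then equivalent to $\theta_\mu$.
\end{proof}

\begin{lemma}[Positive evaluation]\label{lem:eval}
Let $h$ map the elements of a Heyting algebra to propositions, preserving $\top,\bot,\wedge,\to$ up to provable equivalence. For every valuation $v$ in the algebra and every $\vee$-positive $\varphi$, the implication
\[
  \varphi\bigl(h(v\,p_1),\dots,h(v\,p_n)\bigr)\;\to\;h(v\,\varphi)
\]
is provable.
\end{lemma}
\begin{proof}
We use induction on formulas, proving at the same time the converse implication for formulas in which $\vee$ occurs only negatively. Variables, $\bot$ and $\wedge$ are immediate. At an implication, the two claims exchange roles in the antecedent. A disjunction at the top arises only in the first claim. There $h(a)\vee h(b)\to h(a\vee b)$ holds because $h$ preserves meets and is therefore monotone.
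\end{proof}

\begin{theorem}[Schemes that force irrelevance]\label{thm:force}
Let $\varphi$ be $\vee$-positive.
\begin{enumerate}
\item If $\varphi\notin\IPC$, then a substitution instance of $\varphi$ implies some $\Theta^\bot_m$ in $\IPC$, and $\Core\vdash\Ax(\varphi)\to\neg\neg\Irr$.
\item If $\varphi\notin\KC$, then $\Core\vdash\Ax(\varphi)\to\Irr$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Take a finite rooted poset $P$ and a valuation $v$ in $\Up(P)$ with $v\,\varphi\ne P$. Apply Lemma~\ref{lem:tree} with $F:=\bot$, and Lemma~\ref{lem:eval} with $h(U):=\widehat U$. The resulting instance of $\varphi$ implies $\widehat{v\,\varphi}$, and hence $\Theta^\bot_m$. So $\Ax(\varphi)$ implies $\Pi\vec x.\ \Theta^\bot_m(\vec x)$. Under $\neg\Irr$ we have $\yes=\no\to\bot$, and Theorem~\ref{thm:collapse} gives $\bot$.

(2) Assume $\Ax(\varphi)$ and put $F:=(\yes=\no)$. By (1) we have $\neg\neg F$. Take a valuation $v$ refuting $\varphi$ on a finite rooted poset $P\cup\{\infty\}$ with greatest element $\infty\notin P$. We may assume $P\ne\emptyset$, since a one-point countermodel can be replaced by a two-point chain with a constant valuation.

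The upsets of $P\cup\{\infty\}$ are $\emptyset$ and the sets $U^+:=U\cup\{\infty\}$ for $U\in\Up(P)$. Apply Lemma~\ref{lem:tree} to $P$, and define
\[
  h(\emptyset):=\bot,\qquad h(U^+):=\widehat U .
\]
The map $h$ preserves $\top$, $\bot$ and $\wedge$. It preserves implications with antecedent $\emptyset$, and also $U^+\Rightarrow V^+=(U\Rightarrow V)^+$. In the remaining case $U^+\Rightarrow\emptyset=\emptyset$, we need $\neg\neg\widehat U$. This follows from $F\to\widehat U$ and $\neg\neg F$.

By Lemma~\ref{lem:eval}, $\Ax(\varphi)$ gives $h(v\,\varphi)$ for all $\vec x$. Since $v\,\varphi$ is not the whole poset, $h(v\,\varphi)$ implies $\Theta^F_m(\vec x)$. Theorem~\ref{thm:collapse} gives $\yes=\no$, and Lemma~\ref{lem:two}(2) gives $\Irr$.
\end{proof}

\begin{corollary}[Implicational schemes, bounded depth, and bounded width]\label{cor:imp}
In $\Core$, and hence in CIC, $\Ax(\varphi)$ implies $\Irr$ in each of the following cases:
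\begin{enumerate}
\item $\varphi\notin\IPC$ is $\vee$-positive and does not contain $\bot$; in particular, $\varphi\notin\IPC$ is implicational;
\item $\varphi$ is a bounded-depth axiom, $\mathsf{bd}_1:=p_1\vee\neg p_1$ or $\mathsf{bd}_{n+1}:=p_{n+1}\vee(p_{n+1}\to\mathsf{bd}_n)$;
\item $\varphi$ is a bounded-width axiom, $\bigvee_{0\le i\le n}\bigl(p_i\to\bigvee_{j\ne i}p_j\bigr)$ with $n\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
All these formulas are $\vee$-positive, so it suffices to refute them on finite rooted posets with a greatest element. For (1), add to a countermodel a new top point at which every variable holds. This does not change the truth of $\bot$-free formulas at the old points. For (2) use a long enough chain. For (3) use an antichain of size $n+1$ with a root and a top added.
\end{proof}

\subsection{Arbitrary Logics \& the Disjunction Property}

We now allow any axioms, with no restriction on $\vee$.

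\begin{theorem}[Distinct proofs require a constructive extension]\label{thm:dp}
For an intermediate logic $\Lambda$ the following are equivalent:
\begin{enumerate}
\item $\Lambda$ is contained in an intermediate logic with the disjunction property;
\item $\Lambda$ contains no $\Theta^\bot_m$;
\item every $\vee$-positive formula of $\Lambda$ belongs to $\IPC$.
\end{enumerate}
If $\Core+\neg\Irr+\{\Ax(\varphi)\mid\varphi\in\Lambda\}$ is consistent, then these conditions hold.
\end{theorem}
\begin{proof}
Write $\Theta_m$ for $\Theta^\bot_m$.

(1)$\Rightarrow$(2). If a logic with the disjunction property contains $\Theta_{m+1}$, it contains $x\to\Theta_m$ or $\neg x\to\Theta_m$. Substituting $\top$ or $\bot$ for $x$ gives $\Theta_m$. Descending to $\Theta_0=\bot$ gives a contradiction.

(2)$\Leftrightarrow$(3). Theorem~\ref{thm:force}(1) shows that (2) implies (3). Conversely, $\Theta_m$ is $\vee$-positive, and it lies outside $\IPC$ by the preceding paragraph.

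(2)$\Rightarrow$(1). By Zorn's lemma, extend $\Lambda$ to a logic $\Lambda'$ that is maximal among those containing no $\Theta_m$. Suppose $A\vee B\in\Lambda'$ but $A,B\notin\Lambda'$. Adding either $A$ or $B$ to $\Lambda'$ yields some $\Theta_m$. Since $\Theta_m(\vec y)$ implies $\Theta_{m+1}(x,\vec y)$, one $m$ serves for both. By the deduction theorem there are nonempty finite families of substitutions $s_i$ and $t_j$ such that $\Lambda'$ contains
\[
  \textstyle\bigwedge_i s_i(A)\to\Theta_m(\vec y)
  \qquad\text{and}\qquad
  \bigwedge_j t_j(B)\to\Theta_m(\vec y).
\]
Let $x$ be a fresh variable. For each pair $i,j$, apply to $A\vee B$ the substitution
\[
  p\;\mapsto\;(x\to s_i(p))\wedge(\neg x\to t_j(p)).
\]
It is equivalent to $s_i$ under $x$, and to $t_j$ under $\neg x$. So $\Lambda'$ contains $(x\to s_i(A))\vee(\neg x\to t_j(B))$ for all $i,j$. By distributivity it contains
\[
  \textstyle\bigl(x\to\bigwedge_i s_i(A)\bigr)\vee\bigl(\neg x\to\bigwedge_j t_j(B)\bigr),
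\]
and hence $\Theta_{m+1}(x,\vec y)$. This is a contradiction, so $\Lambda'$ has the disjunction property.

Finally, if (3) fails, then the stated theory is inconsistent by Theorem~\ref{thm:force}(1).
\end{proof}

\section{Realizability Semantics \& Independence}
\label{sec:models}

In this section the metatheory is ZFC with infinitely many inaccessible cardinals. They are used only to interpret the predicative sorts.

\subsection{The Assembly Model}
\label{sec:asm}

Fix an oracle. An \emph{assembly} is a set in which each element has a nonempty set of natural numbers as its realizers. A function between assemblies is \emph{tracked} if some partial function, recursive in the oracle, sends every realizer of an element to a realizer of its image. An assembly is \emph{modest} if distinct elements share no realizer. Each modest set is canonically isomorphic to the quotient of a partial equivalence relation (PER) on $\mathbb N$.

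We use the following standard facts~\cite{hyland,luo,streicher}, whose proofs are unaffected by the oracle. Families of assemblies, with tracked sections, model $\Pi$, $\Sigma$, finite sums, natural numbers and extensional equality. Modest sets include the equality types. They are closed under finite sums, sums over a modest set, and products over \emph{any} assembly.

This gives a model of $\Core$. The sort $\Prop$ is the assembly $\mathrm{PER}$ of all PERs, in which every number realizes every element. Each predicative sort $s$ is the analogous assembly $\mathrm{Asm}_s$ of the assemblies in a Grothendieck universe. Propositions are formed as modest sets and transported to PERs along the canonical isomorphism. Disjunction is disjoint sum, so $\yes\ne\no$ and the model validates $\neg\Irr$.

This model also validates a non-intuitionistic scheme. With $D:=\neg p\vee\neg q$, Rose's formula is
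\[
  \rho\;:=\;\bigl((\neg\neg D\to D)\to\neg\neg D\vee\neg D\bigr)\to\neg\neg D\vee\neg D .
\]
Rose~\cite{rose} proved that $\rho$ is realizable and that $\rho\notin\IPC$. We check that the usual realizer is a morphism of assemblies.

\begin{theorem}[A proof-relevant model]\label{thm:per}
The theory $\Core+\neg\Irr+\Ax(\rho)$ is consistent. In particular, Theorem~\ref{thm:force}(1) fails without the restriction on $\vee$.
\end{theorem}
\begin{proof}
For any PERs $p,q$, the assembly $\neg\neg D\vee\neg D$ has exactly one element. So there is only one candidate function, and we must track it uniformly in $p,q$. Every number realizes an inhabited negation. It therefore suffices to decide whether $D$ is empty, given a realizer $f$ of the antecedent.

Let $c_0,c_1$ be indices of the constant functions with values the codes of $\inl\,0$ and $\inr\,0$. If $D$ is empty, both realize $\neg\neg D\to D$, so $f$ halts on both with the tag of $\neg D$. If $D$ is inhabited, at least one of them realizes $\neg\neg D\to D$, and $f$ halts on it with the tag of $\neg\neg D$.

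Run $f$ on both in parallel. Answer $\neg\neg D$ if either run returns that tag, and $\neg D$ if both return the other tag. This procedure halts and is correct.
\end{proof}

\subsection{A Glued Model of Weak Excluded Middle}

\begin{theorem}[Weak excluded middle does not imply irrelevance]\label{thm:wem}
$\Core\nvdash\Ax(\neg p\vee\neg\neg p)\to\Irr$.
\end{theorem}
\begin{proof}
\emph{The base model.} Start with the set model of $\Core$, in which propositions are subsets of a singleton. View it as a many-sorted first-order structure, and let $M$ be a countable elementary substructure. Then $M$ is a model of $\Core$.

For a closed type $A$ of $M$, write $|A|$ for its set of closed terms in $M$. By elementarity, $|\bot|$ is empty and $M$ has a closed proof $\omega$ of weak excluded middle. Also, for every closed proposition $P$, the set $|P|$ has at most one element, and exactly one of $|P|$ and $|\neg P|$ is inhabited.

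Enumerate $M$, and take its elementary diagram as the oracle of \S\ref{sec:asm}. Each $|A|$ is then a modest set, with each element realized by its number, and the operations of $M$ are tracked.

\emph{Gluing.} We apply the proof-relevant logical-predicate construction~\cite{coquand19,khs} to $M$, with predicates valued in assemblies. A glued closed type is a closed type $A$ of $M$ together with a family of assemblies $A^*(a)$, for $a\in|A|$. A glued closed term is a pair $(a,a^*)$ with $a^*\in A^*(a)$.

A glued context is a context $\Gamma$ of $M$ together with an assembly $\Gamma^*(\gamma)$ for each closed substitution $\gamma$. A type or term over it is a type or term of $M$ over $\Gamma$, with a starred component for each $\gamma$ and $\gamma^*\in\Gamma^*(\gamma)$. For terms, this component must be tracked as a function of $(\gamma,\gamma^*)$. Substitution is precomposition.

We suppress $(\gamma,\gamma^*)$ and write $[\,\cdot=\cdot\,]$ for the equality type of assemblies. The type formers are:
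\begin{align*}
  \Prop^*(P)&=|P|\to\mathrm{PER}, &
  s^*(A)&=|A|\to\mathrm{Asm}_s,\\
  (\Pi x{:}A.\,B)^*(f)&=\textstyle\prod_{a\in|A|}\prod_{a^*\in A^*(a)}B^*_{a,a^*}(f\,a), &
  \Nat^*(z)&=\textstyle\sum_{n\in\mathbb N}[z=\bar n],\\
  (\Sigma x{:}A.\,B)^*(z)&=\textstyle\sum_{a^*\in A^*(\fst\,z)}B^*_{\fst\,z,\,a^*}(\snd\,z), &
  \top^*(z)&=1,\\
  (A\vee B)^*(z)&=\textstyle\sum_{a\in|A|}A^*(a)+\sum_{b\in|B|}B^*(b), &
  \bot^*(z)&=\emptyset,\\
  (a=b)^*(z)&=[(a,a^*)=(b,b^*)].
\end{align*}
By the closure properties in \S\ref{sec:asm}, the fibres of every proposition are modest. This includes products over arbitrary domains, so the glued $\Prop$ is impredicative.

Abstraction, application, pairing, projections and constructors act on starred components by the corresponding operations of assemblies. The remaining eliminators are as follows.
\begin{itemize}
\item For $\Nat$, use recursion on the number $n$ recorded in $\Nat^*(z)$.
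\item For $\vee$, suppose the starred component of $z$ is $\inl(a,a^*)$. Then $z=\inl\,a$ in $M$, since proofs in $M$ are unique. Apply the starred component of the left branch to $(a,a^*)$. The right case is symmetric.
\item For identity types, an element of $(a=b)^*(z)$ forces $a=b$ and $a^*=b^*$. Then $z$ is reflexivity, again by uniqueness of proofs. Return the starred component of the reflexivity case.
\item For $\top$, return the starred component of its only case. For $\bot$ there is nothing to define.
\end{itemize}
Each operation is tracked, commutes with substitution, and satisfies its computation rule in both components. So we have a model of $\Core$.

\emph{Weak excluded middle holds.} We must define $\omega^*$ at $(P,P^*)$. Use the oracle to test whether $|P|$ is empty. If it is, find $n\in|\neg P|$. The assembly $(\neg P)^*(n)$ is an empty product, so it has a single element with a realizer independent of $P^*$. Return the left injection of $n$ and this element.

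Otherwise $|\neg P|$ is empty. Find an element of $|\neg\neg P|$ and return the right injection in the same way. This procedure tracks $\omega^*$.

\emph{Irrelevance has no closed proof.} The elements $\yes^*$ and $\no^*$ lie in different summands. So $(\yes=\no)^*(z)$ is empty for every $z$, and the glued model has no closed term of type $\yes=\no$. By Lemma~\ref{lem:two}(2), it has none of type $\Irr$.
\end{proof}

\subsection{The Trichotomy}

\begin{theorem}[Trichotomy for $\vee$-positive schemes]\label{thm:master}
Let $\varphi$ be a $\vee$-positive formula. Assume infinitely many inaccessible cardinals for the consistency and non-derivability claims.
\begin{enumerate}
\item If $\varphi\in\IPC$, then $\Core+\Ax(\varphi)+\neg\Irr$ is consistent.
\item If $\varphi\in\KC\setminus\IPC$, then $\Core+\Ax(\varphi)$ proves $\neg\neg\Irr$ and does not prove $\Irr$.
\item If $\varphi\notin\KC$, then $\Core+\Ax(\varphi)$ proves $\Irr$.
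\end{enumerate}
It is decidable which case holds.
\end{theorem}
\begin{proof}
In case (1), $\Core$ proves $\Ax(\varphi)$, and Theorem~\ref{thm:per} applies. The derivations in (2) and (3) are given by Theorem~\ref{thm:force}. If $\varphi\in\KC$, then $\Ax(\neg p\vee\neg\neg p)$ implies $\Ax(\varphi)$, so Theorem~\ref{thm:wem} gives the rest of (2). Both $\IPC$ and $\KC$ are decidable.
\end{proof}

\begin{remark}[Function extensionality]\label{rem:kp}
If function extensionality is added to $\Core$, the necessary condition of Theorem~\ref{thm:dp} is not sufficient. The Kreisel--Putnam axiom $(\neg a\to b\vee c)\to(\neg a\to b)\vee(\neg a\to c)$ generates a logic with the disjunction property~\cite{kp}. Assume this scheme, function extensionality, and $\neg\Irr$.

Fix $a$ and $f:\neg a\to\Two$. All proofs of $\neg a$ are equal, so $\neg a$ implies $(\Pi e.\ f\,e=\yes)\vee(\Pi e.\ f\,e=\no)$. Applying the scheme and then $\side$ gives $k(f):\Two$ with $\Pi e.\ f\,e=k(f)$.

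Now compare the values of $k$ on the two constant functions. If they agree, then $\neg\neg a$. If they differ, then $\neg a$, because $a$ would make the two functions equal. So weak excluded middle holds, and Theorem~\ref{thm:force}(1) gives a contradiction.
\end{remark}

\section{Related Work \& Conclusion}
\label{sec:related}

\paragraph{Classical principles and proof irrelevance.}
Excluded middle was treated by Coquand~\cite{coquand89} and by Barbanera and Berardi~\cite{bb}. Geuvers~\cite{geuvers} gave a proof from Hurkens's paradox. The closest earlier work is Spiwack's~\cite{spiwack}. He shows that if the propositions fixed by a modality retract into one of them, then they are all provable, and he deduces weak proof irrelevance from weak excluded middle. That deduction is the case $m=1$, $F=\bot$ of Theorem~\ref{thm:collapse}. He also remarks that full irrelevance does not follow, without giving a countermodel; Theorem~\ref{thm:wem} supplies one. Kirst~\cite{kirst} weakened excluded middle in another direction, to decidable equality of propositions. These results concern individual axioms. We know of no earlier one that covers all implicational schemes, or even $\chi_3$.

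\paragraph{Diagonal arguments.}
The type $W$ and equation~\eqref{eq:lag} are adapted from Reynolds~\cite{reynolds}, Hurkens~\cite{hurkens} and Coquand~\cite{coquand23}, who use such constructions to derive contradictions. Lemma~\ref{lem:diag} instead extracts a positive statement about an arbitrary function $d$. Replacing one self-referential sentence by an infinite sequence is the idea of Yablo's paradox~\cite{yablo}. Guessing from the limiting behaviour of a sequence is familiar from infinite hat puzzles~\cite{ht}.

\paragraph{Intermediate logics.}
Minari and Zakharyaschev proved that a logic with the disjunction property has the same disjunction-free fragment as $\IPC$; see the survey~\cite{czdp}. This is essentially the implication (1)$\Rightarrow$(3) of Theorem~\ref{thm:dp}, and Lemma~\ref{lem:tree} is in the spirit of cofinal subframe formulas~\cite{cz}. Adding a top point to a countermodel goes back to Jankov~\cite{jankov}. We claim no priority for the purely propositional statements of \S\ref{sec:logics}. The contribution there is their connection with the identity of proofs.

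\paragraph{Realizability and gluing.}
The assembly model and Rose's formula are classical, and the gluing construction is the one used for canonicity proofs~\cite{coquand19,khs}. The particular choice in Theorem~\ref{thm:wem} is to glue over a countable classical model whose truth is available as an oracle. Realizers can then decide negated propositions while proofs remain unequal in the starred component.

\paragraph{Conclusion.}
An impredicative $\Prop$ with dependent elimination and two provably distinct proofs refutes every non-intuitionistic $\vee$-positive scheme. A repository that adopts even one such scheme cannot consistently assert that two proofs differ. It has to record their difference elsewhere, for instance in data such as the justification terms of~\cite{will}.

For schemes with negative occurrences of $\vee$, our classification is incomplete. Theorem~\ref{thm:dp} gives a necessary condition for consistency with distinct proofs, and Rose's formula shows that some non-intuitionistic schemes are consistent with them. The condition is not sufficient under function extensionality (Remark~\ref{rem:kp}). Whether it is sufficient in $\Core$ itself remains open.

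\end{document}
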